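# A short proof of the Lepski–Nemirovski–Spokoiny bounds for estimating the $L_r$-norm

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G07; Secondary 62G20.
*Key words and phrases.* Non-smooth functional, integral norm, minimax rate, explicit priors.

**Abstract.** A function $f$ from a known Hölder ball of smoothness $\beta$ is observed in Gaussian white noise of level $n^{-1/2}$, and $\|f\|_r$, $1\le r<\infty$, is to be estimated under absolute loss. Lepski, Nemirovski and Spokoiny found that the minimax rate is $n^{-\beta/(2\beta+1-1/r)}$ when $r$ is an even integer. For other $r$ the rate $n^{-\beta/(2\beta+1)}$ can be improved by a logarithmic factor at most, and for $r=1$ such an improvement does occur.

We give a short, self-contained proof of these results. For non-even $r$, both priors in the lower bound come from one explicit function, and neither best polynomial approximation nor duality is needed. The resulting bound exceeds the original one by a power of $\log n$. An appendix, not needed for the main proof, shows that it is the exact rate.

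## 1. Introduction

How well a functional of a noisy signal can be estimated depends on the regularity of the functional. Differentiable functionals of sufficiently smooth signals admit the rate $n^{-1/2}$, see Ibragimov, Nemirovski and Khasminski (1986). The $L_r$-norm is a basic example outside that theory. Lepski, Nemirovski and Spokoiny (1996), cited below as LNS, studied it on Hölder balls. Their result has three parts: an upper bound for $r=1$, a lower bound for non-even $r$, and the exact rate for even $r$.

The hardest part is the lower bound for non-even $r$, which LNS prove in three steps. They quote Bernstein's theorem on the best polynomial approximation of $|x|^r$. A separation argument turns it into two priors with about $\log n$ common moments. Finally, they compare the resulting Gaussian mixtures by continuing a truncated Kullback divergence into the complex plane.

Cai and Low (2011), working with the $\ell_1$-norm of a normal mean, replaced the third step by a short $\chi^2$ computation. Best polynomial approximation remains the basis of their argument, and of the later ones by Collier, Comminges and Tsybakov (2020) and Han, Jiao and Mukherjee (2020). The last paper obtains the rate $(n\log n)^{-\beta/(2\beta+1)}$ for non-even $r$ on Besov balls $B^\beta_{p,\infty}$ with $r\le p<\infty$. It leaves the exact rate on Hölder balls open.

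Here we dispense with all three steps. Our priors are the positive and negative parts of
$$\psi(x)=\frac1\pi\operatorname{Re}\frac{e^{ix}}{(1-ix)^{2r+2}},$$
multiplied by a truncated Gaussian window and completed by an atom at zero. Since $\psi$ contains no frequency below 1, Gaussian noise almost erases the difference between them. On the other hand, $\int|x|^r\psi$ is a nonzero multiple of $\sin(\pi r/2)$, so their $r$-th absolute moments differ unless $r$ is even. Each of these facts takes one integral to check.

The other parts follow the plan of LNS with shorter arguments. One variance inequality serves both upper bounds, one testing lemma serves both lower bounds, and the priors for even $r$ are explicit as well.

Several ingredients are borrowed. The unbiased estimation of cosines and powers, and the reduction to product priors on bump functions, come from LNS. The $\chi^2$ series used for even $r$ is that of Cai and Low (2011), and the parity construction is the classical example of limited independence. High-frequency perturbations are standard in deconvolution, see Fan (1991) and Butucea and Tsybakov (2008). For Fourier methods applied to functionals see Butucea and Comte (2009), Zhou and Li (2019) and, for absolute moments, Pensky (2017). Reweighting priors and placing the spare mass at zero is a device used by Wu and Yang (2016) and by Han, Jiao and Mukherjee (2020). For $r=1$ the order of our lower bound is not new: Butucea, Mougeot and Tribouley (2007) report it from earlier work, and its sequence-model counterpart is Remark 2 of Cai and Low (2011).

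Section 2 states the results, Section 3 defines the estimators, and Section 4 proves the three theorems of LNS. The appendix treats the exact rate.

## 2. Problem and main results

We observe
$$dX(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1],$$
where $W$ is a standard Wiener process. Fix $\beta,L>0$, $\varrho\in(0,1)$ and $r\in[1,\infty)$, and let $m$ be the largest integer smaller than $\beta$. The class $\Sigma_\varrho(\beta,L)$ consists of the functions with $\|f\|_\infty\le\varrho$ and
$$|f^{(m)}(t)-f^{(m)}(s)|\le L|t-s|^{\beta-m}\quad\text{for all }s,t.$$
The minimax risk is
$$R^*(n)=\inf_{\hat F}\ \sup_{f\in\Sigma_\varrho(\beta,L)}E\big|\hat F-\|f\|_r\big|.$$

The letters $c,C$ denote positive constants depending only on $\beta$ and $r$, as do the constants implied by $\lesssim$ and $\asymp$. The threshold in "for large $n$" may depend on all the fixed parameters. The first three theorems are numbered as in LNS.

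**Theorem 2.1.** *If $r=1$, then for large $n$*
$$R^*(n)\le CL^{1/(2\beta+1)}(n\log n)^{-\beta/(2\beta+1)}.$$

**Theorem 2.2.** *If $r$ is not an even integer, then for large $n$*
$$R^*(n)\ge cL^{1/(2\beta+1)}(n\log n)^{-\beta/(2\beta+1)}(\log n)^{-1/(2\beta+1)}.\tag{2.1}$$

LNS state this bound with $(\log n)^{-1}$ as the last factor, and their Proposition 4.2 yields $(\log n)^{-r}$. Since $1/(2\beta+1)<1$, inequality (2.1) implies their statement for large $n$, even with $c=1$.

**Theorem 2.3.** *If $r$ is an even integer, then for large $n$*
$$R^*(n)\asymp L^{(1-1/r)/(2\beta+1-1/r)}\,n^{-\beta/(2\beta+1-1/r)}.$$

The next statement is a complement and plays no role in the proofs of the first three.

**Theorem 2.4.** *If $r$ is not an even integer, then for large $n$ the reverse of (2.1) holds with $C$ in place of $c$.*

## 3. Estimation procedures

Split $[0,1)$ into $N$ cells $I_j=[jh,(j+1)h)$, where $h=1/N$ and $0\le j<N$. We start from the least squares fit by a polynomial of degree $m$ on each cell, which needs no boundary correction. Let $e_0=1,e_1,\dots,e_m$ be the orthonormal polynomials on $[0,1]$ and put $K(u,v)=\sum_l e_l(u)e_l(v)$. For $t=(j+u)h\in I_j$ set
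$$\tilde f_h(t)=h^{-1}\int_{I_j}K(u,s/h-j)\,dX(s).$$

This variable is normal, with mean denoted by $f_h(t)$ and known variance $\lambda_t^2=K(u,u)/(nh)$. The kernel $K$ is bounded and reproduces polynomials of degree at most $m$. On each cell, $f$ is within $Lh^\beta$ of its Taylor polynomial. Hence
$$|f_h(t)-f(t)|\lesssim Lh^\beta,\qquad 0<\lambda_t\lesssim\lambda:=(nh)^{-1/2}.\tag{3.1}$$

### 3.1. The case $r=1$

We truncate the formula $|y|=\frac2\pi\int_0^\infty(1-\cos uy)u^{-2}du$ and correct each cosine for the noise:
$$Q(y)=\frac2\pi\int_0^T\frac{1-e^{u^2/2}\cos uy}{u^2}\,du,\qquad \hat F=\int_0^1\lambda_t\,Q\big(\tilde f_h(t)/\lambda_t\big)\,dt.$$
The parameters are
$$N=\big\lceil(L^2n\log n)^{1/(2\beta+1)}\big\rceil,\qquad T^2=\tfrac12\log N.\tag{3.2}$$

### 3.2. The case of an even integer $r$

Let $H_j(y)=E(y+i\eta)^j$, with $\eta$ standard normal, be the Hermite polynomials. Writing $x_+=\max(x,0)$, put
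$$\hat\Phi=\int_0^1\lambda_t^r\,H_r\big(\tilde f_h(t)/\lambda_t\big)\,dt,\qquad \hat F=\hat\Phi_+^{1/r},$$
with
$$N=\big\lceil(L^2n)^{1/(2\beta+1-1/r)}\big\rceil.\tag{3.3}$$

With (3.2), the quantity $Lh^\beta$ has the order of the bound in Theorem 2.1. With (3.3), it has the order of the rate in Theorem 2.3.

## 4. Proofs

Throughout, $\xi$ is standard normal, $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density, and $\operatorname{sd}$ denotes standard deviation. The total variation distance is $\mathrm{TV}(P,P')=\frac12\int|dP-dP'|$.

### 4.1. Proof of the upper bound in Theorem 2.1

Call a process $Z$ *local* if $Z(t)$ depends only on the increments of $X$ over the cell containing $t$. Both integrands in Section 3 are local.

**Lemma 4.1.** *Let $Z$ be local and $\operatorname{sd}Z(t)\le A+B|p(t)|^{r-1}$, where $A,B\ge0$ and $p\in L_r[0,1]$. Then*
$$\operatorname{sd}\int_0^1Z(t)\,dt\le Ah^{1/2}+Bh^{1/\max(r,2)}\|p\|_r^{r-1}.$$

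*Proof.* For $u\in[0,1)$ put $t_j=(j+u)h$ and $M(u)=h\sum_j|p(t_j)|^r$. The variables $Z(t_j)$ are independent, so
$$\operatorname{sd}\Big(h\sum_jZ(t_j)\Big)\le Ah^{1/2}+Bh\Big(\sum_j|p(t_j)|^{2r-2}\Big)^{1/2}\le Ah^{1/2}+Bh^{1/\max(r,2)}M(u)^{(r-1)/r}.$$
The last step uses $\|\cdot\|_{\ell_{2r-2}}\le\|\cdot\|_{\ell_r}$ if $r\ge2$ and Jensen's inequality if $r<2$. Now integrate over $u$, using Minkowski's inequality on the left, and Jensen's inequality with $\int_0^1M=\|p\|_r^r$ on the right. ∎

To prove the theorem, let $q(y)=\frac2\pi\int_0^T(1-\cos uy)u^{-2}du$. Since $E\cos u(x+\xi)=e^{-u^2/2}\cos ux$, for every real $x$ we have
$$EQ(x+\xi)=q(x),\qquad 0\le|x|-q(x)\le 2/T.$$
The function $(e^{u^2/2}-1)/u^2$ is increasing, so $|Q-q|\le e^{T^2/2}=N^{1/4}$ once $T\ge1$. Therefore
$$\big|Q(x+\xi)-|x|\big|\le N^{1/4}+2+|\xi|,$$
and $\operatorname{sd}Q(x+\xi)\lesssim N^{1/4}$.

Apply these bounds with $x=f_h(t)/\lambda_t$. By (3.1) and Lemma 4.1 with $B=0$,
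$$E\big|\hat F-\|f\|_1\big|\lesssim Lh^\beta+\lambda/T+\lambda N^{-1/4}\lesssim Lh^\beta+\lambda/T.$$
By (3.2), $\lambda^2/T^2\lesssim N/(n\log n)\lesssim L^2h^{2\beta}$ for large $n$. This proves Theorem 2.1. ∎

### 4.2. Proof of the upper bound in Theorem 2.3

**Lemma 4.2.** *Let $a\ge0$ and $\delta>0$. If a real random variable $\Phi$ satisfies $E|\Phi-a^r|\lesssim\delta^r+\delta a^{r-1}$, then $E|\Phi_+^{1/r}-a|\lesssim\delta$.*

*Proof.* Put $F=\Phi_+^{1/r}$. Then
$$|\Phi-a^r|\ge|F^r-a^r|\ge|F-a|\max(a,F)^{r-1}.$$
If $|F-a|>\delta$, then $\max(a,F)\ge\max(a,\delta)$. So in all cases $|F-a|\le\delta+|\Phi-a^r|/\max(a,\delta)^{r-1}$. Take expectations. ∎

By rotation invariance, $EH_j(\xi)=E(\xi+i\eta)^j=0$ for $j\ge1$. The expansion $H_r(x+\xi)=\sum_j\binom rj x^{r-j}H_j(\xi)$ then gives
$$EH_r(x+\xi)=x^r,\qquad \operatorname{sd}H_r(x+\xi)\lesssim1+|x|^{r-1}.$$
Put $a=\|f_h\|_r$ and $\delta=\lambda h^{1/(2r)}$. As $r$ is even, $E\hat\Phi=a^r$. Lemma 4.1 yields
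$$\operatorname{sd}\hat\Phi\lesssim\lambda^rh^{1/2}+\lambda h^{1/r}a^{r-1}\le\delta^r+\delta a^{r-1}.$$
By Lemma 4.2 and (3.1), the risk of $\hat F$ is at most $C(\delta+Lh^\beta)$. Finally, $\delta\asymp Lh^\beta$ by (3.3). ∎

### 4.3. Proof of the lower bound in Theorem 2.3

Both lower bounds use the same reduction. Fix a smooth function $g\ne0$ supported in $(0,1)$, with $|g|$, $|g^{(m)}|$ and $|g^{(m+1)}|$ at most $1/2$. Put $\gamma=\|g\|_2\le1/2$.

**Lemma 4.3.** *Let an integer $N=1/h\to\infty$, a number $\delta>0$ and probability measures $\mu_\pm$ depend on $n$. Put $\sigma=(\gamma\delta\sqrt{nh})^{-1}$ and $P_\pm=\mu_\pm*\mathcal N(0,\sigma^2)$. Suppose that, for large $n$:*

- *(A) $\mu_\pm$ are supported in $\{|x|\le Lh^\beta/\delta\}$;*
- *(B) $\int|x|^{2r}d\mu_\pm\le1$, and $\int|x|^rd\mu_\pm\to a_\pm^r$ for two distinct numbers $a_\pm\ge0$;*
- *(C) $\mathrm{TV}(P_+^{\otimes N},P_-^{\otimes N})\le1/2$.*

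*Then $R^*(n)\ge\frac15|a_+-a_-|\,\|g\|_r\,\delta$ for large $n$.*

*Proof.* Draw $\theta_0,\dots,\theta_{N-1}$ independently from $\mu_\pm$ and set
$$f_\theta(t)=\delta\sum_j\theta_j\,g(t/h-j).$$
By (A), $f_\theta(t)=Lh^\beta G(t/h)$, where $|G|\le1$ and
$$|G^{(m)}(t)-G^{(m)}(s)|\le\min(1,|t-s|)\le|t-s|^{\beta-m}.$$
So $f_\theta\in\Sigma_\varrho(\beta,L)$ for large $n$.

By Girsanov's formula, the likelihood depends on $X$ only through the statistics
$$(\gamma^2\delta h)^{-1}\int g(t/h-j)\,dX(t)=\theta_j+\sigma\xi_j,$$
where the $\xi_j$ are independent standard normal. By (C), the two marginal laws $\mathbb P_\pm$ of $X$ therefore satisfy $\int\min(d\mathbb P_+,d\mathbb P_-)\ge1/2$.

Next, $\|f_\theta\|_r=\delta\|g\|_rV^{1/r}$ with $V=N^{-1}\sum_j|\theta_j|^r$. By (B), the mean of $V$ tends to $a_\pm^r$ and its variance is at most $1/N$. Hence
$$E_\pm|V^{1/r}-a_\pm|\le(E_\pm|V-a_\pm^r|)^{1/r}\to0.$$
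Let $\hat F$ be any estimator, with maximal risk $R$, and put $\hat a=\hat F/(\delta\|g\|_r)$. Then
$$\frac{2R}{\delta\|g\|_r}+o(1)\ge E_+|\hat a-a_+|+E_-|\hat a-a_-|\ge|a_+-a_-|\int\min(d\mathbb P_+,d\mathbb P_-)\ge\frac{|a_+-a_-|}2,$$
and the $o(1)$ term does not depend on $\hat F$. ∎

Let $r$ be even. Take $N$ from (3.3) and $\delta=Lh^\beta$. Let $\varepsilon_1,\dots,\varepsilon_r$ be independent uniform signs with average $\bar\varepsilon$. Define $\mu_\pm$ as the law of $\bar\varepsilon$ given $\varepsilon_1\cdots\varepsilon_r=\pm1$. Both laws are centered and supported in $[-1,1]$. The moment differences
$$d_j=\int x^j\,d(\mu_+-\mu_-)=2E\big[\bar\varepsilon^{\,j}\varepsilon_1\cdots\varepsilon_r\big]$$
vanish for $j<r$, while $d_r=2\,r!/r^r$. This gives (A) and (B).

For (C), put $\alpha=1/\sigma$. By (3.3),
$$\alpha^2=\gamma^2L^2nN^{-2\beta-1}\le N^{-1/r}/4.$$
After division by $\sigma$, an observation from $P_\pm$ has density $\ell_\pm\varphi_1$, where $\ell_\pm(y)=\int e^{\alpha xy-\alpha^2x^2/2}\mu_\pm(dx)$. Jensen's inequality gives $\ell_-\ge e^{-1/8}$. With $\nu=\mu_+-\mu_-$,
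$$\int(\ell_+-\ell_-)^2\varphi_1=\iint e^{\alpha^2xx'}\nu(dx)\nu(dx')=\sum_{j\ge r}\frac{\alpha^{2j}d_j^2}{j!}\le3\alpha^{2r},$$
because $|d_j|\le2$ and $r\ge2$. Thus $\chi^2(P_+,P_-)\le4\alpha^{2r}\le1/(4N)$, and
$$4\,\mathrm{TV}^2(P_+^{\otimes N},P_-^{\otimes N})\le\big(1+\chi^2(P_+,P_-)\big)^N-1\le e^{1/4}-1<1.$$
Lemma 4.3 gives $R^*(n)\ge cLh^\beta$, which completes the proof of Theorem 2.3. ∎

### 4.4. Proof of the lower bound in Theorem 2.2

Using the principal branch of the power, set
$$\psi(x)=\frac1\pi\operatorname{Re}\frac{e^{ix}}{(1-ix)^{2r+2}},\qquad \psi_\sigma(x)=\psi(x)\,e^{-x^2/(2\sigma^2)}\,\mathbf 1(|x|\le\sigma^2).$$
The function $\psi$ is even, and $|\psi(x)|\le\pi^{-1}(1+x^2)^{-r-1}$. In particular, $\int|\psi|\le1$ and $\int|x|^{2r}|\psi|\le1$.

**Lemma 4.4.** *(i) If $r$ is not an even integer, then $\int|x|^r\psi(x)\,dx\ne0$.*

*(ii) If $\sigma\ge1$, then $\int|\psi_\sigma*\varphi_\sigma|\le2\sigma e^{-\sigma^2/4}$.*

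*Proof.* (i) The function $z^re^{iz}(1-iz)^{-2r-2}$ is analytic in the open first quadrant, continuous on its closure, and bounded there by $|z|^{-r-2}$. We may therefore turn the path of integration from the positive real axis to the positive imaginary axis. Since $\operatorname{Re}i^{r+1}=-\sin(\pi r/2)$,
$$\int_{-\infty}^\infty|x|^r\psi(x)\,dx=-\frac2\pi\sin\frac{\pi r}2\int_0^\infty\frac{y^re^{-y}}{(1+y)^{2r+2}}\,dy\ne0.$$

(ii) The characteristic function of the Gamma law with shape $2r+2$ is $(1-ix)^{-2r-2}$. Hence $\psi(x)=\pi^{-1}\operatorname{Re}Ee^{iUx}$ for a random variable $U\ge1$. Completing the square gives
$$\int e^{iux}e^{-x^2/(2\sigma^2)}\varphi_\sigma(y-x)\,dx=2^{-1/2}\,e^{iuy/2}\,e^{-y^2/(4\sigma^2)}\,e^{-u^2\sigma^2/4}.$$
For $u\ge1$, the $L_1(dy)$-norm of the right side is at most $\sqrt{2\pi}\,\sigma e^{-\sigma^2/4}$. Averaging over $u=U$ gives the bound $\sigma e^{-\sigma^2/4}$ when the indicator in $\psi_\sigma$ is omitted. Restoring the indicator adds at most $e^{-\sigma^2/2}\int|\psi|\le e^{-\sigma^2/2}$. ∎

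We apply Lemma 4.3 with
$$\sigma^2=4\log n,\qquad N=\big\lfloor(\gamma^2L^2n/\sigma^2)^{1/(2\beta+1)}\big\rfloor,\qquad \delta=(\gamma\sigma\sqrt{nh})^{-1}.$$
Let $\mu_\pm$ be the measure with density $(\pm\psi_\sigma)_+$, completed to a probability measure by an atom at $0$.

Condition (A) holds because $Lh^\beta/\delta=\sigma\gamma L\sqrt n\,h^{\beta+1/2}\ge\sigma^2$.

Condition (B) holds with $a_\pm^r=\int|x|^r(\pm\psi)_+$, by dominated convergence and Lemma 4.4(i). These two numbers depend only on $r$.

For (C), the signed measure $P_+-P_-$ has density $\psi_\sigma*\varphi_\sigma-(\int\psi_\sigma)\varphi_\sigma$, and $\int\psi_\sigma=\int\psi_\sigma*\varphi_\sigma$. So Lemma 4.4(ii) gives
$$\mathrm{TV}(P_+^{\otimes N},P_-^{\otimes N})\le N\,\mathrm{TV}(P_+,P_-)\le N\int|\psi_\sigma*\varphi_\sigma|\le\frac{2N\sigma}n\to0.$$

We conclude that $R^*(n)\ge c\delta$, where
$$\delta\asymp\Big(\frac N{n\log n}\Big)^{1/2}\asymp L^{1/(2\beta+1)}n^{-\beta/(2\beta+1)}(\log n)^{-(\beta+1)/(2\beta+1)}.$$
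This is (2.1). ∎

## Appendix. Proof of Theorem 2.4

The estimator of Section 3.1 works at one resolution and pays the bias $Lh^\beta$. To reduce this bias, we make the corrections from finer resolutions the coefficients of a polynomial in a variable $z$. The noise is small on $|z|=1/2$, and the Hölder condition controls the mean on a disc of radius greater than $1$. This lets us extrapolate to $z=1$.

Fix a smooth even function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. For complex $w,v$ define
$$\kappa(w,v)=\frac1{2\pi}\int\chi(u)e^{iuw+u^2v/2}du,\qquad S(w,v)=\int_{\mathbb R}|s|^r\kappa(w-s,v)\,ds.$$

**Lemma A.1.** *The function $S$ is entire, and for real $x$ and complex $w,v$,*
$$\big|S(x+w,v)-|x|^r\big|\lesssim(1+|x|^{r-1})\,e^{2|w|+|v|}.\tag{A.1}$$
*If the real and imaginary parts of $\zeta$ are centered and jointly Gaussian, then $ES(w+\zeta,E\zeta^2)=S(w,0)$.*

*Proof.* The function $u\mapsto\chi(u)e^{iuw+u^2v/2}$ equals $1$ at $0$, and its derivatives up to order $\lceil r\rceil+2$ are bounded by $Ce^{2|w|+|v|}$. Fourier inversion and integration by parts give
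$$\int\kappa(w+s,v)\,ds=1,\qquad|\kappa(w+s,v)|\lesssim e^{2|w|+|v|}(1+|s|)^{-r-2}.$$
Hence $S$ is entire and
$$S(x+w,v)-|x|^r=\int\big(|x-s|^r-|x|^r\big)\kappa(w+s,v)\,ds.$$
The difference in parentheses is at most $C(1+|x|^{r-1})(1+|s|)^r$ in modulus, which proves (A.1). The last assertion follows from $Ee^{iu\zeta}=e^{-u^2E\zeta^2/2}$ and Fubini's theorem. ∎

**The estimator.** Let $b\in[1,L^2n]$ and an integer $k\ge1$ be parameters to be chosen below. No constant will depend on them. Put
$$N=\big\lceil(L^2n/b)^{1/(2\beta+1)}\big\rceil,\qquad\delta=Lh^\beta/b,$$
so that $\lambda^2/\delta^2\lesssim b$. For fixed $t$ define
$$Y(z)=\delta^{-1}\Big[\tilde f_h(t)+\sum_{l=1}^k\big(\tilde f_{h/2^l}(t)-\tilde f_{h/2^{l-1}}(t)\big)z^l\Big].$$
Write $y(z)=EY(z)$, $\zeta(z)=Y(z)-y(z)$ and $v(z)=E\zeta(z)^2$. The polynomial $v$ does not depend on $f$.

For an entire function $G$, let $T_kG$ be the sum of its Taylor coefficients at $0$ of orders $0,\dots,k$. Set
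$$Z(t)=\delta^r\operatorname{Re}T_k\big[S(Y(\cdot),v(\cdot))\big],\qquad\hat\Phi=\int_0^1Z(t)\,dt,\qquad\hat F=\hat\Phi_+^{1/r}.$$
The partitions are nested, so $Z$ is local for the cells of length $h$.

**Its risk.** Let $R=2^{\beta/2}$. Cauchy's formula gives
$$|T_kG|\le2^{k+1}\int_0^1\big|G(\tfrac12e^{2\pi is})\big|\,ds,\qquad|G(1)-T_kG|\lesssim R^{-k}\max_{|z|=R}|G(z)|.\tag{A.2}$$
Put $x=f(t)/\delta$ and $D=1+|x|^{r-1}$. Apply (3.1) at each resolution and sum the geometric series. For the mean this gives
$$\max_{|z|\le R}|y(z)-x|\lesssim b,\qquad|y(1)-x|\lesssim b\,2^{-k\beta}.$$
For the noise, on $|z|=1/2$, it gives
$$(E|\zeta(z)|^2)^{1/2}\lesssim\frac\lambda\delta\sum_{l\ge0}2^{l/2}2^{-l}\lesssim\sqrt b.$$
On that circle we therefore have $|v(z)|\lesssim b$ and $Ee^{4|\zeta(z)|}\lesssim e^{Cb}$. Since $T_k$ preserves constants, (A.1) and the first bound in (A.2) yield
$$\operatorname{sd}Z(t)\lesssim\delta^rD\,2^ke^{Cb}.$$

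The same bounds allow us to interchange $E$ and $T_k$. By Lemma A.1,
$$EZ(t)-|f(t)|^r=\delta^r\operatorname{Re}T_kG,\qquad G(z)=S(y(z),0)-|x|^r.$$
Now (A.1) and the second bound in (A.2) yield
$$\big|EZ(t)-|f(t)|^r\big|\lesssim\delta^rD\,\big(\exp(Cb\,2^{-k\beta})+R^{-k}e^{Cb}\big).$$

Take $k=\lceil C_1b\rceil$, with $C_1=C_1(\beta,r)$ so large that the last factor is bounded uniformly in $b\ge1$. Then the bias of $Z(t)$ is at most $C\delta^rD$, and $\operatorname{sd}Z(t)\lesssim e^{C_2b}\delta^rD$ for some $C_2=C_2(\beta,r)$. Since $\delta^rD=\delta^r+\delta|f(t)|^{r-1}$, Jensen's inequality and Lemma 4.1 give
$$E\big|\hat\Phi-\|f\|_r^r\big|\lesssim\big(1+e^{C_2b}h^{1/\max(r,2)}\big)\big(\delta^r+\delta\|f\|_r^{r-1}\big).$$

Finally take $b=c_1\log n$, with $c_1=c_1(\beta,r)>0$ so small that $e^{C_2b}h^{1/\max(r,2)}\to0$. By Lemma 4.2, for large $n$,
$$E\big|\hat F-\|f\|_r\big|\lesssim\delta\asymp L^{1/(2\beta+1)}n^{-\beta/(2\beta+1)}(\log n)^{-(\beta+1)/(2\beta+1)}.$$
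This proves Theorem 2.4. ∎

## References

[1] Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 15. arXiv:0902.1443.

[2] Butucea, C., Mougeot, M. and Tribouley, K. (2007). Functional approach for excess mass estimation in the density model. *Electron. J. Statist.*, 1. arXiv:0711.0807.

[3] Butucea, C. and Tsybakov, A.B. (2008). Sharp optimality in density deconvolution with dominating bias, I, II. *Theory Probab. Appl.*, 52. arXiv:math/0409471.

[4] Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 1012–1041.

[5] Collier, O., Comminges, L. and Tsybakov, A.B. (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli*, 26. arXiv:1805.10791.

[6] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1257–1272.

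[7] Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields*, 177. arXiv:1710.03863.

[8] Ibragimov, I.A., Nemirovski, A. and Khasminski, R.Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.*, 31, 391–406.

[9] Lepski, O., Nemirovski, A. and Spokoiny, V. (1996). On estimation of non-smooth functionals. Preprint, December 1996. Journal version: On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, 113 (1999), 221–253. Our citations refer to the preprint.

[10] Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.*, 45. arXiv:1411.1660.

[11] Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62, 3702–3720.

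[12] Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010.
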